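# Defensive estimation and the price of adaptivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of one coefficient of a $d$-dimensional linear model from $N$ observations collected by an unknown adaptive algorithm that explores with probability $\eta<1$. Without adaptivity, the variance $(1+o(1))/(\eta N)$ is attainable whenever $d=o(N)$. We show that with adaptivity the optimal asymptotic variance is $1/(\eta N-d\ln N)$. Below the threshold $\eta N=d\ln N$, root-$N$ estimation is impossible, and we find the optimal exponent. The upper bounds follow from explicit inequalities that hold for every sequence of covariates. The lower bounds apply to all estimators.

## 1 Introduction

This paper is about estimating a coefficient of a linear model from data collected by, e.g., a bandit algorithm or an active learner. It helps to think of three players. Designer chooses the covariates, looking at the earlier responses if he wishes. Reality produces the responses. Statistician sees the data but does not know Designer's strategy.

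Suppose there are $N$ observations and $d$ coefficients, and on each round Designer explores with probability $\eta$, drawing the covariate from a fixed isotropic distribution. Statistician is not told on which rounds this happens. If Designer ignores the responses, least squares is root-$N$ consistent as soon as $\eta N$ exceeds a constant multiple of $d$. How large can $d$ be when he does not ignore them, and what accuracy is then possible?

The existing theory (see [4] for a survey) leaves this question open. Its classical branch assumes that the Gram matrix is asymptotically deterministic [9]. A directional version of this assumption is used in [14], which lets $d$ grow and raises the question of how far the restrictions on its growth can be relaxed. A second branch assumes that Designer's selection probabilities are known [3, 11]. Confidence ellipsoids [1] need neither assumption, but give intervals of width about $\sqrt{d/N}$; see [10] for their tightness.

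The approach closest to ours is online debiasing. It was introduced in [6], under an exploration condition of the same kind as ours and at the cost of a logarithmic factor in the variance. It was refined in [8, 19] and extended to sparse models in [5]. The lower bounds of [8, 12] show that adaptivity can be costly, but they do not require Designer to explore at a constant rate.

Our main results (Corollary 1 and Theorem 3) answer the question, including the constants.

- If $\eta N$ exceeds $d\ln N$ by a constant factor greater than 1, there is an estimator that is asymptotically normal with variance $1/(\eta N-d\ln N)$, uniformly over Designer's strategies. No estimator has this property with a smaller variance.
- Otherwise, the best possible error is $e^{-\eta N/(2d)}N^{o(1)}$. In particular, no polynomial rate is attainable when $d$ is proportional to $N$.

We now describe where the proofs come from. Our algorithm is modelled on Vovk's K29\* algorithm for defensive forecasting [18]. There the forecaster faces a gambler, Skeptic, whose capital is proportional to a squared norm minus an accumulated variance. The forecaster keeps this capital from growing by solving a scalar equation on each round. We treat the weights of a linear estimator in the same way, with a quadratic function of the accumulated variance in place of the variance itself. The idea of choosing each weight before the corresponding response, so as to shrink the bias, is taken from [6].

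The lower bound turns the method against Statistician. Before releasing a covariate, Designer drives to zero the amount that a Bayesian Skeptic would stake on the response. We combine this with several standard tools: the method of two fuzzy hypotheses [16], the steering of an observer's posterior by an informed player [2], Brownian observations as in stochastic localization [7], Skorokhod's embedding of a two-point distribution, and coupling by reflection [13].

## 2 The algorithm of defensive weights

Fix a unit vector $v\in\mathbb R^d$. Our protocol is:

> FOR $n=1,\dots,N$:
> &emsp;Designer announces $x_n\in\mathbb R^d$ with $\|x_n\|^2\le d$.
> &emsp;Statistician announces $w_n\in\mathbb R$.
> &emsp;Reality announces $y_n=\langle\theta,x_n\rangle+\xi_n$.
> END FOR.

Statistician estimates $\psi:=\langle\theta,v\rangle$ by $\hat\psi:=\sum_{n=1}^Nw_ny_n$. He need not be present during the experiment, since he can go through its log afterwards in chronological order. Setting $r_n:=v-\sum_{i\le n}w_ix_i$, we have

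$$\hat\psi-\psi=\sum_{n=1}^Nw_n\xi_n-\langle\theta,r_N\rangle. \tag{1}$$

So he wants the residual $r_N$ to be negligible, and he wants $\sum_n w_n^2$ to be both small and known in advance.

> **Algorithm of defensive weights**
> **Parameter:** $\lambda>0$
> Set $c:=\lambda(\lambda+d)$, $\lambda_0:=\lambda$, $r_0:=v$.
> FOR $n=1,\dots,N$:
> &emsp;Read $x_n$.
> &emsp;Set $S_n(w):=w\bigl(\|x_n\|^2+d+2\lambda_{n-1}-cw^2\bigr)-2\langle r_{n-1},x_n\rangle$.
> &emsp;Output as $w_n$ the smallest root of $S_n(w)=0$ with $cw^2\le\lambda_{n-1}$.
> &emsp;Set $\lambda_n:=\lambda_{n-1}-cw_n^2$ and $r_n:=r_{n-1}-w_nx_n$.
> END FOR.

Each round requires $O(d)$ arithmetic operations and the solution of a cubic equation. The number $\lambda_n/c$ is the part of the variance budget $1/(\lambda+d)$ that has not yet been spent.

Let $e_n:=r_{n-1}/\|r_{n-1}\|$, with $e_n:=v$ if $r_{n-1}=0$, and set

$$Q_N:=\sum_{n=1}^N\langle e_n,x_n\rangle^2 .$$

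This observable quantity measures how much Designer has probed the directions that Statistician currently needs. The following basic result, proved in Appendix A, involves no probability.

**Theorem 1.** *For every sequence $x_1,\dots,x_N$ with $\|x_n\|^2\le d$, the algorithm is well defined and ensures*

$$\sum_{n=1}^Nw_n^2=\frac{1-\lambda_N/\lambda}{\lambda+d},\qquad \|r_N\|^2\le\frac{\lambda_N}{\lambda}\le\exp\Bigl(\frac{\lambda-Q_N}{d}\Bigr). \tag{2}$$

## 3 The algorithm under exploration

From now on, each $\xi_n$ is standard normal and independent of everything that precedes it. A *design* is a randomized strategy for Designer. We write $\mathcal F_{n-1}$ for all that has happened before round $n$, including Designer's private random choices.

A design is *$\eta$-exciting* if

$$\mathbb E\bigl[x_nx_n^\top\mid\mathcal F_{n-1}\bigr]\succeq\eta I,\qquad n=1,\dots,N .$$

This is all that the upper bounds need. The lower bounds will hold for a narrower class. Fix a distribution $U$ on $\mathbb R^d$ under which

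$$\|x\|^2=d,\qquad \mathbb E\,xx^\top=I,\qquad \mathbb E\,e^{\langle u,x\rangle}\le e^{\|u\|^2/2}\quad\forall u\in\mathbb R^d. \tag{3}$$

Examples are the uniform distributions on $\{-1,1\}^d$ and on the sphere of radius $\sqrt d$. A design is *$\eta$-exploring* if $\mathbb P(x_n\in\cdot\mid\mathcal F_{n-1})\ge\eta\,U(\cdot)$ for all $n$. Every $\eta$-exploring design is $\eta$-exciting.

**Theorem 2.** *For every $\theta$ and every design there are standard normal variables $Z$ and $Z'$, on an extension of the probability space, such that*

$$\Bigl|\sqrt{\lambda+d}\,(\hat\psi-\psi)-Z\Bigr|\le\Bigl(|Z'|+\|\theta\|\sqrt{\lambda+d}\Bigr)\exp\Bigl(\frac{\lambda-Q_N}{2d}\Bigr). \tag{4}$$

*If the design is $\eta$-exciting, then for all $u>0$*

$$\mathbb P(Q_N\le\eta N-u)\le\exp\Bigl(-\frac{u^2}{2\eta Nd}\Bigr). \tag{5}$$

**Proof.** Let $\xi_{N+1}=Z'$ be an independent standard normal variable, and let $w_{N+1}:=\sqrt{\lambda_N/c}$. By (2), $\sum_{n\le N+1}w_n^2=1/(\lambda+d)$ identically. Since $w_n$ is determined before $\xi_n$, the process

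$$\exp\Bigl(\mathrm it\sum_{i\le n}w_i\xi_i+\frac{t^2}{2}\sum_{i\le n}w_i^2\Bigr)$$

is a bounded martingale for each real $t$. Hence $Z:=\sqrt{\lambda+d}\sum_{n\le N+1}w_n\xi_n$ is standard normal. By (1),

$$\sqrt{\lambda+d}\,(\hat\psi-\psi)-Z=-\sqrt{\lambda_N/\lambda}\;Z'-\sqrt{\lambda+d}\,\langle\theta,r_N\rangle,$$

and (2) gives (4).

The variable $q_n:=\langle e_n,x_n\rangle^2$ lies in $[0,d]$ and has conditional mean at least $\eta$. For $0\le t\le1/d$ we have $e^{-tq_n}\le1-(t-t^2d/2)q_n$, and so

$$\mathbb E\,e^{-tQ_N}\le e^{-(t-t^2d/2)\eta N}.$$

Markov's inequality with $t:=u/(\eta Nd)$ gives (5) for $u\le\eta N$. For larger $u$ the event is empty. ∎

To see what these inequalities amount to, we pass to the limit. In all asymptotic statements $\eta$ is fixed, $N\to\infty$, $d=d_N\le N$, and

$$\frac{d\ln N}{\eta N}\to\gamma\in[0,\infty].$$

We write $I_N:=\eta N-d\ln N$ and interpret $1/\infty$ as $0$.

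**Corollary 1.** *For a suitable $\lambda$ depending only on $N$, $d$, and $\eta$, the following hold uniformly over $\|\theta\|\le1$ and $\eta$-exciting designs.*

*(a) If $\gamma<1$, then $\sqrt{I_N}\,(\hat\psi-\psi)$ converges in distribution to $\mathcal N(0,1)$.*

*(b) If $\gamma\ge1$, then $\mathbb P\bigl(|\hat\psi-\psi|>N^{-1/(2\gamma)+\beta}\bigr)\to0$ for every $\beta>0$.*

**Proof.** (a) Here $d=O(N/\ln N)$. Take $u:=N^{3/4}d^{1/4}=o(N)$ and $\lambda:=I_N-2u$, so that $\lambda+d\sim I_N$. The right-hand side of (5) tends to $0$. When $Q_N>\eta N-u$, the exponential in (4) is at most $N^{-1/2}e^{-u/(2d)}=o(N^{-1/2})$.

(b) Here $N/d=O(\ln N)$. Take $\lambda:=d$ and $u:=\sqrt{Nd}\,(\ln N)^{1/4}$, so that $u/d=o(\ln N)$. Again the right-hand side of (5) tends to $0$. When $Q_N>\eta N-u$, the exponential in (4) is at most $N^{-1/(2\gamma)+o(1)}$. Finally, $(\lambda+d)^{-1/2}\le N^{-1/2+o(1)}$. ∎

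If a preliminary estimate $\tilde\theta$ is available, Statistician can add $\langle\tilde\theta,r_N\rangle$ to $\hat\psi$. This replaces $\|\theta\|$ in (4) by $\|\theta-\tilde\theta\|$, even when $\tilde\theta$ is computed from the same data.

## 4 Informal discussion

### Degrees of freedom

We will use a standard fact ([17], Theorem 4.6.1). If the $k$ rows of a matrix $X$ are drawn independently from $U$, then for an absolute constant $C$ and any $t\ge0$, with probability at least $1-2e^{-t^2}$,

$$\bigl|\,\|Xu\|-\sqrt k\,\bigr|\le C(\sqrt d+t)\quad\text{for all unit vectors }u. \tag{6}$$

The covariates of an $\eta$-exploring design can be realized so as to contain about $\eta N$ independent draws from $U$. Suppose $d=o(N)$. If Designer ignores the responses, (6) shows that least squares is, given the covariates, normal and unbiased with variance at most $(1+o(1))/(\eta N)$, with probability tending to 1. If Designer is adaptive but marks the rounds on which he explores, least squares on those rounds does equally well. So the loss of $d\ln N$ observations arises only from adaptivity and secrecy together.

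It is easy to see how our algorithm incurs this loss. While $\lambda_n\gg d$, each unit of $Q_n$ lowers $\lambda_n$ by about 1, and the variance budget is spent evenly. Once $\lambda_n\ll d$, a covariate of length $\sqrt d$ is used to project $r_{n-1}$ approximately onto its orthogonal complement. This is the randomized Kaczmarz method [15], which needs about $d$ such covariates to reduce $\|r_n\|^2$ by the factor $e$. It therefore needs about $d\ln N$ of them to make the bias negligible. Least squares avoids the logarithm by revising its old weights, and it is this revision that an adaptive Designer can exploit.

### Puzzle of the last observations

One might expect a cleverer estimator to recover the observations spent on removing the bias. The next section shows that none can. Designer can arrange that almost all of the last $d\ln N$ non-zero covariates, together with their responses, say nothing about which of two values of $\psi$ is the true one.

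This is surprising because he hardly departs from independent sampling. The conditional density of each non-zero covariate with respect to $U$ stays as close to 1 as we wish. His strategy is, however, matched to $\theta$, as a warm-started algorithm might be. We do not know whether any of the commonly used bandit algorithms comes close to this worst case.

## 5 Optimality of the algorithm

Now let $\hat\psi$ be an arbitrary, possibly randomized, function of $x_1,y_1,\dots,x_N,y_N$. Set

$$\operatorname{tail}_N(t):=\sup\ \max\bigl\{\mathbb P(\hat\psi-\psi>t),\ \mathbb P(\hat\psi-\psi<-t)\bigr\},$$

the supremum being over all $\|\theta\|\le1$ and all $\eta$-exploring designs. Let $\Phi$ be the standard normal distribution function.

**Theorem 3.** *Let $0<\eta<1$. For every sequence of estimators and all $z,\beta>0$:*

*(a) if $\gamma<1$, then $\liminf_N\operator{\mathrm{tail}}_N\bigl(z/\sqrt{I_N}\bigr)\ge\Phi(-z)$;*

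*(b) if $\gamma=1$, then $\liminf_N\operatorname{tail}_N\bigl(z/\sqrt N\bigr)\ge1/2$;*

*(c) if $\gamma>1$, then $\liminf_N\operatorname{tail}_N\bigl(N^{-1/(2\gamma)-\beta}\bigr)\ge1/2$.*

By Corollary 1, our algorithm attains the bound in (a) for all $z$ simultaneously, and the exponent in (c) is exact. Part (a) also shows that if $(\hat\psi-\psi)/s_N$ is uniformly asymptotically standard normal for some constants $s_N$, then $\liminf_N s_N^2I_N\ge1$. Optimality here refers to one-sided tail probabilities; we do not determine the minimax constant for other losses, such as the mean square error.

The theorem follows from a lemma in which Designer behaves honestly for $m$ rounds and then starts hiding.

**Lemma 1.** *Let $\delta=\delta_N\to0$ satisfy $\liminf_N\delta\sqrt N>0$, and let $m=m_N\in\{0,\dots,N\}$. Suppose that either $m=N$ for all $N$, or else $\gamma>0$, $N-m\to\infty$, and, for some $\beta>0$ and all large $N$,*

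$$\delta^2e^{\eta(N-m)/d}\le N^{-\beta}. \tag{7}$$

*Then, for every $\kappa\in(0,1)$ and every sequence of estimators,*

$$\operatorname{tail}_N(\kappa\delta)\ge\Phi\bigl(-\delta\sqrt{\eta m}\bigr)-o(1).$$

**Proof of Theorem 3.** (a) Take $\delta:=z'/\sqrt{I_N}$ with $z'>z$. If $\gamma=0$, take $m:=N$. Otherwise take $N-m:=\lfloor(1-2\beta)d\ln N/\eta\rfloor$ with a small $\beta>0$, which satisfies (7). In both cases

$$\delta^2\eta m\to z'^2\Bigl(1+\frac{2\beta\gamma}{1-\gamma}\Bigr).$$

It remains to let $\beta\to0$ and $z'\to z$.

(b) Take $\delta:=2z/\sqrt N$ and $m:=\lceil2\beta N\rceil$. The left-hand side of (7) is $N^{-2\beta+o(1)}$, and $\delta^2\eta m\to8z^2\eta\beta$. Let $\beta\to0$.

(c) Since $\operatorname{tail}_N$ is non-increasing, we may assume $1/(2\gamma)+\beta<1/2$. Take $m:=0$ and $\delta:=2N^{-1/(2\gamma)-\beta}$. The left-hand side of (7) is again $N^{-2\beta+o(1)}$. ∎

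Designer will choose his covariates by means of the following *screening test*. Its parameters are $\epsilon\in(0,1)$ and $t_0>0$, and its inputs are real numbers $a$ and $\zeta$. Put $\rho:=\epsilon/(1-\epsilon)$. Given a fresh Brownian motion $B$, set

$$Y_t:=\zeta t+B_t,\qquad M_t:=\frac{Y_t}{1+t}.$$

Let $\tau$ be the first time at which $M_t\in\{-a,\rho a\}$, or $t_0$ if that comes earlier. The test *accepts* if $M_\tau=-a$. In the degenerate case $a=0$ we have $\tau=0$, and we let the test accept with probability $\epsilon$, by an independent coin toss. The *transcript* of the test consists of $(Y_t)_{t\le\tau}$ and the decision.

The next lemma is proved in Appendix B.

**Lemma 2.** *(i) Let $a$ be fixed and let $\zeta\sim\mathcal N(0,1)$ be independent of $B$. Then the conditional distribution of $\zeta$ given the transcript is $\mathcal N(M_\tau,1/(1+\tau))$. Moreover, $\mathbb EM_\tau=0$ and $\mathbb EM_\tau^2\le\rho a^2$.*

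*(ii) For fixed $\epsilon$ and non-random inputs, the probability of acceptance tends to $\epsilon$ as $a\to0$, $a\zeta\to0$, and $a^2/t_0\to0$.*

**Proof of Lemma 1.** Set $K:=N\ln N$. Under *hypothesis* $\sigma\in\{-1,1\}$, we draw $\theta$ from $\mathcal N(\sigma\delta v,I/K)$. With each pair $(\sigma,\theta)$ we will associate a design, in which $\sigma$ and $\theta$ appear as constants. This is legitimate, since $\operatorname{tail}_N$ is a supremum over both the parameter and the design.

If $m=N$, the design is just the first stage described below, and we only need (10) and the concluding step. So assume the second alternative of the lemma. Then $N/d=O(\ln N)$, and (7) implies $\eta(N-m)/d\le\ln N$ for large $N$. Fix $\epsilon\in(0,1/4)$ so small that

$$\eta':=\eta\,\frac{1+\epsilon}{1-\epsilon}\le1,\qquad \frac{(1+\epsilon)^3}{(1-\epsilon)^2(1-2\epsilon)}<1+\frac\beta2,$$

and set

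$$t_0:=(\ln N)^{-2},\qquad T:=\Bigl\lceil\frac{(1+\epsilon)\,\eta'(N-m)}{(1-2\epsilon)\,\epsilon}\Bigr\rceil .$$

For large $N$ we have $(1+\epsilon)\rho T\le(1+\beta/2)\eta(N-m)$, and therefore

$$\delta^2e^{(1+\epsilon)\rho T/d}\le N^{-\beta/2}. \tag{8}$$

*The ideal design.* In the *first stage*, $n\le m$, Designer draws $x_n$ from $U$ with probability $\eta$ and otherwise sets $x_n:=0$.

In the *second stage*, $n>m$, he declares each round active with probability $\eta'$, and sets $x_n:=0$ on inactive rounds. On an active round he draws independent *candidates* from $U$ and screens them one by one. The first accepted candidate becomes $x_n$. He screens at most $T$ candidates in all, and any covariates still undetermined after that are $0$.

Call the *record* the list of all coin tosses, candidates, transcripts, covariates, and responses so far. We will check by induction that, under hypothesis $\sigma$,

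$$\theta\mid\text{record}\ \sim\ \mathcal N(\mu+\sigma D,\ A^{-1}), \tag{9}$$

where $\mu$, $D$, and $A$ are functions of the record that do not depend on $\sigma$. Initially $\mu=0$, $D=\delta v$, and $A=KI$. Tossing a coin or drawing a vector from $U$ changes none of them.

A response $y$ at a covariate $x$ gives the usual update

$$A'=A+xx^\top,\qquad \mu'=A'^{-1}(A\mu+yx),\qquad D'=A'^{-1}AD .$$

To screen a candidate $x$, Designer sets $s:=(x^\top A^{-1}x)^{1/2}$ and uses the inputs

$$a:=\frac{\langle D,x\rangle}{s},\qquad \zeta:=\sigma\,\frac{\langle\theta-\mu-\sigma D,\ x\rangle}{s}.$$

Given the record, $\zeta$ is standard normal under both hypotheses, and $\theta-\sigma\zeta A^{-1}x/s$ is independent of $\zeta$. By Lemma 2(i) and the Sherman–Morrison formula, (9) continues to hold after the test, with

$$A'=A+\frac{\tau}{s^2}\,xx^\top,\qquad \mu'=\mu,\qquad D'=D+\frac{M_\tau}{s}\,A^{-1}x .$$

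This completes the induction and the definition of the ideal design.

*The second stage is uninformative.* Given the record, the transcript of a test has the same distribution under both hypotheses, because $\zeta$ does. If $x$ is accepted, then

$$\langle D',x\rangle=s(a+M_\tau)=0 .$$

So, by (9), the response at $x$ also has the same conditional distribution under both hypotheses. The same is obvious for the responses at $0$, the coin tosses, and the candidates. Hence the second-stage record is generated from the first-stage record by a Markov kernel that does not depend on $\sigma$.

For the first stage, condition on the covariates and on $\theta-\sigma\delta v$, whose joint distribution does not depend on $\sigma$. The two conditional distributions of the responses are at total variation distance $1-2\Phi(-\delta\sqrt V)$, where $V:=\sum_{n\le m}\langle v,x_n\rangle^2$. This is a concave function of $V$, and $\mathbb EV=\eta m$. The total variation distance between the two distributions of the whole record is therefore at most

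$$1-2\Phi\bigl(-\delta\sqrt{\eta m}\bigr). \tag{10}$$

*The inputs $a$ stay small.* We first bound $A$, which always satisfies $A\succeq KI$. The design draws at most $m+T=O(N)$ vectors from $U$, and we may suppose that all $m+T$ of them are drawn in advance. By (6), the sum of their outer products has norm $O(N)$ with probability $1-o(1)$.

As long as $\|A\|\le2K$, we have $s^2\ge d/(2K)$, and so each outer product is added to $A$ with total coefficient at most $1+2Kt_0/d$. By induction, with probability $1-o(1)$ we have throughout

$$\|A\|\le K+O(N)\Bigl(1+\frac{2Kt_0}{d}\Bigr)=K\Bigl(1+O\Bigl(\frac1{\ln N}\Bigr)\Bigr)\le\Bigl(1+\frac\epsilon2\Bigr)K. \tag{11}$$

Next consider $J:=D^\top AD\ge K\|D\|^2$, whose initial value is $K\delta^2$. A response cannot increase $J$, since $D^\top AA'^{-1}AD\le D^\top AD$. A test changes it to

$$J'=J+2aM_\tau+M_\tau^2+\tau(a+M_\tau)^2 .$$

By Lemma 2(i) and $|a+M_\tau|\le(1+\rho)|a|$, the expected increase given the candidate is at most $(\rho+t_0(1+\rho)^2)a^2$. Averaging over the candidate,

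$$\mathbb E\,a^2\le\frac{\|A\|}{d}\,\|D\|^2\le\frac{\|A\|}{K}\cdot\frac Jd .$$

So, for large $N$ and as long as $\|A\|\le(1+\epsilon/2)K$, each candidate multiplies $J$ in conditional expectation by at most $1+(1+\epsilon)\rho/d$. Dividing $J$ by the accumulated factors and stopping when the bound on $\|A\|$ fails, we obtain a non-negative supermartingale. Its maximal inequality, together with (8) and (11), shows that with probability $1-o(1)$ we have throughout

$$\|D\|^2\le J/K\le\delta^2e^{(1+\epsilon)\rho T/d}\ln N\le N^{-\beta/2}\ln N .$$

By (3) and a union bound over the $T$ candidates, with probability $1-o(1)$ all tests also have $|\langle D,x\rangle|\le\|D\|\ln N$ and $|\zeta|\le\ln N$. Since $s^{-2}\le2K/d=O(\ln^2N)$, with probability $1-o(1)$ all tests satisfy

$$a^2=O\bigl(N^{-\beta/2}\ln^5N\bigr),\qquad|\zeta|\le\ln N. \tag{12}$$

*The real design.* The ideal design need not be $\eta$-exploring, and we now repair it. Before each test, Designer computes its probability of acceptance for the actual values of $a$ and $\zeta$. He abandons the tests for good if this probability is outside $[(1-\epsilon)\epsilon,(1+\epsilon)\epsilon]$, or if $T$ candidates have already been screened. From then on he accepts each candidate independently with probability $\epsilon$, with no limit on their number.

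Now every candidate is accepted with conditional probability in $[(1-\epsilon)\epsilon,(1+\epsilon)\epsilon]$, whatever its value and whatever the past. Condition on $\mathcal F_{n-1}$ and on round $n$ being active, and let $\pi_j$ be the probability that the $j$th candidate of this round is reached. Some candidate is almost surely accepted, so $(1+\epsilon)\epsilon\sum_j\pi_j\ge1$. Hence, for every measurable set $E$,

$$\mathbb P(x_n\in E\mid\mathcal F_{n-1})\ge\eta'\sum_j\pi_j(1-\epsilon)\epsilon\,U(E)\ge\eta\,U(E).$$

Thus the real design is $\eta$-exploring for every $(\sigma,\theta)$.

Run the two designs with the same random elements, so that they coincide until the tests are abandoned. By (12) and Lemma 2(ii), the first reason for abandoning them arises with probability $o(1)$.

So does the second. With probability $1-o(1)$ there are at most $(1+\epsilon)\eta'(N-m)\le(1-2\epsilon)\epsilon T$ active rounds. By the law of large numbers for martingales, the probability that $T$ candidates are screened and fewer than $(1-2\epsilon)\epsilon T$ of them are accepted is $o(1)$. Therefore the bound (10) holds for the real design up to $o(1)$.

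*Conclusion.* Let $\mathbb P_\sigma$ be the joint distribution of $\theta$ and the data under hypothesis $\sigma$ and the real design. By (10),

$$\mathbb P_{1}(\hat\psi\le0)+\mathbb P_{-1}(\hat\psi>0)\ge2\Phi\bigl(-\delta\sqrt{\eta m}\bigr)-o(1).$$

Under $\mathbb P_\sigma$ we have $\mathbb E\|\theta\|^2=\delta^2+d/K\to0$, and $\psi$ has mean $\sigma\delta$ and standard deviation $K^{-1/2}=o(\delta)$. So $\|\theta\|\le1$ and $\sigma\psi>\kappa\delta$ with probability $1-o(1)$. Conditioning on $\theta$, we see that each of the two terms on the left is at most $\operatorname{tail}_N(\kappa\delta)+o(1)$. ∎

## References

[1] Y. Abbasi-Yadkori, D. Pál, and Cs. Szepesvári. Improved algorithms for linear stochastic bandits. *NIPS*, 2011.

[2] R. J. Aumann and M. Maschler. *Repeated Games with Incomplete Information*. MIT Press, 1995.

[3] A. Bibaut, A. Chambaz, M. Dimakopoulou, N. Kallus, and M. van der Laan. Post-contextual-bandit inference. *NeurIPS*, 2021.

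[4] A. Bibaut and N. Kallus. Demystifying inference after adaptive experiments. arXiv:2405.01281.

[5] Y. Deshpande, A. Javanmard, and M. Mehrabi. Online debiasing for adaptively collected high-dimensional data with applications to time series analysis. *Journal of the American Statistical Association*, 118, 2023.

[6] Y. Deshpande, L. Mackey, V. Syrgkanis, and M. Taddy. Accurate inference for adaptive linear models. *ICML*, 2018.

[7] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 23, 2013.

[8] K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey, and M. J. Wainwright. Near-optimal inference in adaptive linear regression. arXiv:2107.02266.

[9] T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*, 10, 1982.

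[10] T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. *COLT*, 2023.

[11] L. Lin, K. Khamaru, and M. J. Wainwright. Semi-parametric inference based on adaptively collected data. arXiv:2303.02534.

[12] L. Lin, M. Ying, S. Ghosh, K. Khamaru, and C.-H. Zhang. Statistical limits of adaptive linear models: low-dimensional estimation and inference. *NeurIPS*, 2023.

[13] T. Lindvall and L. C. G. Rogers. Coupling of multidimensional diffusions by reflection. *Annals of Probability*, 14, 1986.

[14] Z. Shen, H. Zenati, N. Kallus, A. Gretton, K. Khamaru, and A. Bibaut. Efficient inference after directionally stable adaptive experiments. arXiv:2602.21478.

[15] T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. *Journal of Fourier Analysis and Applications*, 15, 2009.

[16] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

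[17] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[18] V. Vovk. Non-asymptotic calibration and resolution. arXiv:cs/0506004.

[19] M. Ying, K. Khamaru, and C.-H. Zhang. Adaptive linear estimating equations. *NeurIPS*, 2023.

## Appendix A: Proof of Theorem 1

Following the pattern of [18], we add Skeptic to the protocol and define his capital after round $n$ by

$$\mathcal K_n:=\|r_n\|^2-\frac{\lambda_n(\lambda_n+d)}{c}.$$

Thus $\mathcal K_0=0$, and Skeptic profits when Statistician spends variance without reducing the residual enough. If Statistician plays $w$ on round $n$, the capital changes by

$$-2w\langle r_{n-1},x_n\rangle+w^2\|x_n\|^2+w^2\bigl(2\lambda_{n-1}+d-cw^2\bigr)=wS_n(w).$$

So $S_n(w)$ plays the role of Skeptic's stake.

**Lemma 3.** *On every round the required root exists, $\lambda_n\ge0$, and $\mathcal K_n=0$.*

**Proof.** Suppose $\mathcal K_{n-1}=0$ and $\lambda_{n-1}\ge0$. If $\lambda_{n-1}=0$, then $r_{n-1}=0$ and $w=0$ is a root.

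Otherwise let $\bar w:=\sqrt{\lambda_{n-1}/c}$. Playing $w=\pm\bar w$ would give $\lambda_n=0$, and hence $wS_n(w)=\|r_{n-1}-wx_n\|^2\ge0$. Therefore $S_n(-\bar w)\le0\le S_n(\bar w)$, and $S_n$ has a root in $[-\bar w,\bar w]$. Any such root keeps $\lambda_n\ge0$ and leaves the capital unchanged. ∎

### Proof of the theorem

The equality in (2) follows from $c\sum_nw_n^2=\lambda-\lambda_N$. By Lemma 3,

$$\|r_N\|^2=\frac{\lambda_N(\lambda_N+d)}{\lambda(\lambda+d)}\le\frac{\lambda_N}{\lambda}.$$

For the last inequality it suffices to show that, with $q_n:=\langle e_n,x_n\rangle^2$,

$$\lambda_ne^{\lambda_n/d}\le\lambda_{n-1}e^{\lambda_{n-1}/d}\,e^{-q_n/d}, \tag{13}$$

since iterating (13) gives $\lambda_N\le\lambda e^{(\lambda-Q_N)/d}$.

Inequality (13) is trivial if $\lambda_{n-1}=0$, so let $\lambda_{n-1}>0$. The equation $S_n(w_n)=0$ gives

$$|w_n|=\frac{2|\langle r_{n-1},x_n\rangle|}{\|x_n\|^2+d+\lambda_{n-1}+\lambda_n}\ge\frac{|\langle r_{n-1},x_n\rangle|}{\lambda_{n-1}+d}.$$

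Using $\mathcal K_{n-1}=0$, we obtain

$$\Delta:=\lambda_{n-1}-\lambda_n=cw_n^2\ge\frac{c\,\|r_{n-1}\|^2q_n}{(\lambda_{n-1}+d)^2}=\frac{\lambda_{n-1}\,q_n}{\lambda_{n-1}+d}.$$

Hence

$$\frac{\lambda_ne^{\lambda_n/d}}{\lambda_{n-1}e^{\lambda_{n-1}/d}}=\Bigl(1-\frac{\Delta}{\lambda_{n-1}}\Bigr)e^{-\Delta/d}\le\exp\Bigl(-\Delta\,\frac{\lambda_{n-1}+d}{\lambda_{n-1}\,d}\Bigr)\le e^{-q_n/d},$$

which is (13). ∎

## Appendix B: Proof of Lemma 2

Both claims are trivial for $a=0$, so let $a\ne0$.

(i) By the Cameron–Martin formula at the bounded stopping time $\tau$, the likelihood of $\zeta$ given the transcript is proportional to $\exp(\zeta Y_\tau-\zeta^2\tau/2)$. Multiplying by the standard normal density gives the stated conditional distribution. In particular, $\mathbb EM_\tau=\mathbb E\zeta=0$. Since $M_\tau$ lies between $-a$ and $\rho a$,

$$0\le\mathbb E\bigl[(M_\tau+a)(\rho a-M_\tau)\bigr]=\rho a^2-\mathbb EM_\tau^2 .$$

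(ii) The process $W_u:=B_{a^2u}/a$ is a standard Brownian motion, and

$$\frac{M_{a^2u}}{a}=\frac{W_u+a\zeta u}{1+a^2u}.$$

The test accepts if and only if this process leaves $(-1,\rho)$ through $-1$ by time $t_0/a^2$. Realize all these processes with the same $W$. In the stated limit they converge to $W$ uniformly on bounded intervals, and $t_0/a^2\to\infty$.

Almost surely, $W$ reaches an endpoint of $(-1,\rho)$ in finite time and crosses it immediately afterwards. So the indicator of acceptance converges almost surely to the indicator that $W$ reaches $-1$ before $\rho$. The probability of this event is $\rho/(1+\rho)=\epsilon$. ∎
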